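# How Many Vanishing Moments Does Generalized Cross-Validation Select for a Piecewise Analytic Signal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Huang and Lin (2003) let generalized cross-validation (GCV) choose the number $v$ of vanishing moments of the wavelet, together with the primary resolution level and the threshold. We determine how this choice grows with the sample size $n$. The signal is periodic and piecewise analytic, has at least one singular point, and has $k$th derivatives of size $k^{\gamma k+o(k)}$, $0\le\gamma\le1$. It is observed with normal errors on a randomly shifted grid. The search covers Daubechies wavelets up to polylogarithmic order and fits with at most $n/2$ degrees of freedom.

The ideal risk is minimized at $v\sim\log n/\{2(2-\gamma)\log\log n\}$, while GCV with soft thresholding selects $v\sim\log n/\{2(3-\gamma)\log\log n\}$. Both errors are found with exact constants. If the signal is a smooth function plus a step function, GCV with the BLUPWAVE rule also selects $v$ of order $\log n/\log\log n$. Its error is then smaller than that of soft thresholding by a factor of order $\log n$, and we locate the $v$ of smallest expected error within five percent. The main tool is a Remez-type inequality for Daubechies wavelets, uniform in the order and the phase.

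**Key words and phrases.** Daubechies wavelets, generalized cross-validation, ideal risk, nonnegative garrote, Remez inequality, vanishing moments.

## 1. Introduction

Anyone who denoises a signal by wavelet shrinkage must first choose a wavelet. Within the families of Daubechies (1992), the main choice is the number $v$ of vanishing moments. A large $v$ makes the coefficients small where the signal is smooth. It also lengthens the support to $2v-1$, so that each singularity affects more coefficients. This trade-off is well known (Mallat, 2009, Section 7.2). Nason (2002) handled it by cross-validation. Lu, Huang and Lin (2003) used the cheaper GCV score, which they minimized over $4\le v\le10$ for the rules

$$\text{Soft thresholding: }\ \Delta(w,\delta)=\Big(1-\frac{\delta}{|w|}\Big)_+w,\qquad \text{BLUPWAVE: }\ \Delta(w,\delta)=\Big(1-\frac{\delta^2}{w^2}\Big)_+w.$$

Huang and Lu (2000) derived the second rule from a mixed-effects model. It coincides with the nonnegative garrote (Breiman, 1995; Gao, 1998). We ask what happens to the selected $v$ when the upper limit is raised and the sample size grows.

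The theory known to us keeps the wavelet fixed. This is so for error formulae for piecewise smooth curves (Hall and Patil, 1995), for the choice of resolution level and threshold (Hall and Penev, 2001; Jansen and Bultheel, 2001), and for nonlinear approximation (Cohen and d'Ales, 1997; Adcock, Brugiapaglia and King-Roskamp, 2022). With fixed $v$, the smooth part typically produces an error of order $n^{-2v/(2v+1)}$ and the singularities contribute only lower order terms. The trade-off is then invisible. Hall and Marron (1988) studied the related choice of the order of a kernel.

In this article $v$ is allowed to grow, and the two contributions are balanced. The difficulty lies in the lower bounds. A long wavelet is extremely small on much of its support, so it is unclear how many of the $2v-1$ affected coefficients matter. We prove that its small values behave like those of a polynomial of degree proportional to $v$, and deduce that in the relevant range nearly all of them matter. This is a quantitative form, uniform in the order, of the local linear independence found by Lemarié and Malgouyres (1991).

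## 2. Shrinkage in a Daubechies basis of arbitrary order

The observations are
$$y_i=f(\tau+i/n)+\sigma z_i,\qquad i=1,\dots,n,\quad n=2^m,$$
where $f$ has period one and the $z_i$ are iid standard normal. The origin $\tau$ of the grid is uniform on $[0,1)$ and independent of the errors. Write $L=\log n$ and $S=2v-1$.

Let $P_v(x)=\sum_{k<v}\binom{v-1+k}{k}x^k$, which satisfies
$$(1-x)^vP_v(x)+x^vP_v(1-x)=1.\tag{1}$$
A Daubechies filter of order $v$ is a real polynomial
$$H(z)=\sum_{k=0}^Sh_kz^k=\sqrt2\Big(\frac{1+z}2\Big)^vQ(z),\qquad Q(z)=\prod_{k=1}^{v-1}\frac{z-\alpha_k}{1-\alpha_k},$$
with $Q(z)Q(1/z)=P_v((2-z-1/z)/4)$. For each $v$ we fix any such filter, for instance the extremal phase filter or the Symmlet. The scaling function and the wavelet satisfy
$$\phi(x)=\sqrt2\sum_kh_k\phi(2x-k),\qquad\psi(x)=\sqrt2\sum_k(-1)^kh_{S-k}\phi(2x-k).$$
Both are supported on $[0,S]$. For $p\le v$ so is $\Psi_p$, the $p$-fold integral of $\psi$ from $-\infty$.

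Let $W$ be the orthogonal matrix of the periodic discrete wavelet transform with these filters. Put $w=Wy$ and $u=E(w\mid\tau)$. Given a primary resolution level $j$ and a threshold $\delta$, set $\hat u_i=w_i$ for the $2^j$ coarsest coordinates and $\hat u_i=\Delta(w_i,\delta)$ for the others. The mean square error and the standardized ideal risk of Donoho and Johnstone (1994) are
$$R_n(v,j,\delta)=\frac1n\|\hat u-u\|^2,\qquad\mathcal I_n(v)=\sum_{i=1}^n\min(u_i^2/\sigma^2,1).$$

## 3. Selection of the number of vanishing moments

**3.1. Main results.** The GCV score is
$$GCV_n(v,j,\delta)=\frac{n^{-1}\|\hat u-w\|^2}{(1-d/n)^2},\qquad d=\sum_{i=1}^n\frac{\partial\hat u_i}{\partial w_i},$$
where the derivative of $\Delta$ is taken to be zero at $|w|=\delta$. Fix any $A\ge1$. Throughout, the parameters range over
$$1\le v\le L^A,\qquad0\le j<m,\qquad\delta\ge0.$$
Let $(\hat v,\hat j,\hat\delta)$ minimize $GCV_n$ subject to $d\le n/2$, and put $\hat R_n=R_n(\hat v,\hat j,\hat\delta)$. The constraint avoids the irregular behavior of the score near $\delta=0$ (see Jansen, 2015). No knowledge of $\sigma$ is used.

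**Assumption 1.** *There are $J\ge1$ singular points $x_1,\dots,x_J$ in a period, and $f$ is $C^\infty$ up to the ends of each arc between them. At $x_i$ the lowest derivative with a jump has order $q_i\ge0$, and the jump has size $\beta_i\ne0$.*

**Assumption 2.** *Let $M_k$ be the supremum of $|f^{(k)}|$ off the singular points. There are $\gamma\in[0,1]$ and a closed arc $\Gamma$ without singular points such that both $M_k$ and $\max_\Gamma|f^{(k)}|$ are $k^{\gamma k+o(k)}$ as $k\to\infty$.*

**Assumption 3.** *The function $f$ is the sum of a $C^\infty$ periodic function and a step function.*

Among the test signals of Donoho and Johnstone (1994), HeaviSine satisfies all three assumptions with $\gamma=0$. Bumps, extended periodically, satisfies the first two with $\gamma=1$, since its pieces are rational and the last is a positive combination of functions $(x-c)^{-4}$ with $c$ to its left. Blocks and Doppler are not covered.

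For $a\in\{2,3\}$ define
$$\kappa=\sum_{i=1}^J\frac1{2q_i+1},\qquad v_n(a)=\frac{\log n}{2(a-\gamma)\log\log n},\qquad K_n(a)=2\kappa\,v_n(a)\log_2n.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $v^\circ$ minimize $\mathcal I_n(v)$. Then, almost surely,*
$$v^\circ/v_n(2)\to1,\qquad\mathcal I_n(v^\circ)/K_n(2)\to1.$$

**Theorem 2.** *Under Assumptions 1 and 2, $\hat R_n/\inf R_n\to1$ in probability for either rule. For soft thresholding, in probability,*
$$\frac{\hat v}{v_n(3)}\to1,\qquad\frac{n\hat R_n}{2\sigma^2K_n(3)\log n}\to1.$$

**Theorem 3.** *Consider BLUPWAVE under Assumptions 1 and 2.*

*(i) We have $\hat v\ge(1-o_P(1))v_n(3)$ and $n\hat R_n\ge(1-o_P(1))\sigma^2K_n(2)$.*

*(ii) If Assumption 3 also holds, then $\hat v\ge(1-o_P(1))v_n(2)$, $\hat v=O_P(v_n(2))$ and $n\hat R_n=O_P(K_n(2))$.*

*(iii) If Assumption 3 also holds, let $(v^*,j^*,\delta^*)$ minimize $ER_n$, the expectation being over $\tau$ and the errors. Put*
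$$c_-=1+4\sqrt2\log2\approx4.92,\qquad c_+=1+6\log2\approx5.16.$$
*All limit points of $n\min ER_n/\{\sigma^2K_n(2)\}$ lie in $[c_-,c_+]$. All limit points of $v^*/v_n(2)$ lie in $[1,c_+/c_-]\subset[1,1.05]$.*

These results rest on the following property of the wavelets.

**Theorem 4 (Remez-type inequality).** *For each integer $p\ge0$ there are positive constants $C,c,v_0$ such that the following holds for every Daubechies filter of order $v\ge v_0$ and every integer $D\ge1$. The set*
$$\{x\in[0,S]:|\Psi_p(x)|\le e^{-CDv}\}$$
*can be covered by intervals, each of length at least $e^{-CD}$, of total length at most $Ce^{-cD}S$.*

In particular, with other constants, $\{x\in[0,S]:|\psi(x)|\le\lambda\}$ has measure at most $Cv\lambda^{c/v}$ for $0<\lambda<1$. Only the constants can be improved, because Lemma 2 below and Taylor's formula give $|\psi(x)|\le(Cx/v)^N$ for $x\ge0$, with $N=\lfloor v/8\rfloor-1$.

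**3.2. Proof for Theorem 4.** In this subsection constants depend at most on $p$, and $\|g\|_I$ is the maximum of $|g|$ on $I$. The first three lemmas are elementary forms of known facts. For finer results on the zeros see Shen and Strang (1996) and Kateb and Lemarié-Rieusset (1997). Lemma 2 follows the method of Daubechies (1992, Section 7.1).

**Lemma 1.** *Every zero $\alpha$ of $Q$ satisfies $1/4\le|\alpha|\le4$ and $|1\pm\alpha|\ge2/5$. Moreover, $\int e^{\zeta x}\psi(x)dx=\zeta^v\Lambda(\zeta)$, where $\Lambda$ is entire and $|\Lambda(\zeta)|\ge C^{-v}$ for $|\zeta|\le c$.*

Proof: By (1), $P_v(1/2)=2^{v-1}$. Since the coefficients are positive,
$$P_v(x)\le\max(2,4x)^{v-1},\qquad x\ge0.\tag{2}$$
Let $P_v(x)=0$. Each coefficient is at most half the next, so $|x|\le1/2$ by the Eneström–Kakeya theorem. By (1) and (2),
$$1=|x|^v|P_v(1-x)|\le\{4|x|(1+|x|)\}^v,$$
so $|x|\ge1/5$. For $x=(2-\alpha-1/\alpha)/4$ we have $|1-\alpha|^2=4|\alpha||x|$ and $|1+\alpha|^2=4|\alpha||1-x|$. The first identity gives $|\alpha|+1/|\alpha|\le4$, and the bounds on $\alpha$ follow.

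With $H_0=H/\sqrt2$, the integral equals
$$-e^{S\zeta/2}H_0(-e^{-\zeta/2})\prod_{k\ge2}H_0(e^{\zeta/2^k}).$$
The bounds on the zeros give $|H_0(-e^{-\zeta/2})|\ge C^{-v}|\zeta|^v$ for small $\zeta$, and $|H_0(z)|\ge e^{-Cv|z-1|}$ near $z=1$. □

**Lemma 2.** *There is $B\ge1$ such that $\|\phi^{(k)}\|_2,\|\psi^{(k)}\|_2\le B^k$ for $v\ge24$ and $k\le v/8$. For $k\le v/8-1$ these derivatives are continuous and bounded by $B^{k+1}$.*

Proof: Put $x=\sin^2(\omega/2)$. By (2), $|Q(e^{i\omega})|\le2^v$ and
$$|Q(e^{i\omega})Q(e^{2i\omega})|^2\le\max\{8,64x^2(1-x)\}^v\le(256/27)^v\le2^{10v/3}.$$
For $2^\ell\le|\xi|<2^{\ell+1}$, $\ell\ge1$, keep the first $\ell$ factors in the infinite product for $\hat\phi$ and group them in pairs. This gives
$$|\hat\phi(\xi)|\le|2^\ell\sin(\xi/2^{\ell+1})|^{-v}\,2^v\,2^{5\ell v/6}\le C^v|\xi|^{-v/6}.$$
Hence the probability density $|\hat\phi|^2/2\pi$ has absolute moment of order $v/4$ at most $C^v$. The same holds for $\psi$, since $|\hat\psi(\xi)|\le|\hat\phi(\xi/2)|$. Hölder's inequality bounds the moment of order $2k$ by $C^{8k}$. Finally use $\|g\|_\infty^2\le\|g\|_2\|g'\|_2$. □

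**Lemma 3.** *Let $g\in C^N(I)$ satisfy $\|g^{(N)}\|_I|I|^N/N!\le\|g\|_I/2$, and let $0<\eta<1$. The set of $x\in I$ with $|g(x)|<(\eta/2e)^N\|g\|_I$ can be covered by fewer than $N$ intervals of length $2\eta|I|/N$.*

Proof: Suppose $N$ real nodes have gaps at least $s$, and a real or complex point is within $\varrho$ of all of them. At that point the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{i=1}^N\frac{(\varrho/s)^{N-1}}{(i-1)!(N-i)!}=\frac{(2\varrho/s)^{N-1}}{(N-1)!}.\tag{3}$$
For $s=\eta|I|/N$ and $\varrho=|I|$ this is at most $(2e/\eta)^N/2$. If the set contained $N$ points with such gaps, interpolation with remainder would give $\|g\|_I<\|g\|_I$. A maximal separated subset therefore provides the cover. □

For $\ell\ge1$ expand $\psi(x)=\sum_kc_{\ell,k}\phi(2^\ell x-k)$, and put
$$\nu_\ell(x)=\max\{|c_{\ell,k}|:\lfloor2^\ell x\rfloor-S<k\le\lfloor2^\ell x\rfloor\}.$$

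**Lemma 4.** *For $0\le x<S$ and $\ell\ge1$, we have $\nu_\ell(x)\ge C^{-\ell v}$.*

Proof: We first show that for $0\le s<2S$ there are polynomials $X,Y$, of degree less than $S$ and with coefficients bounded by $C^v$, such that
$$z^s=X(z)H(z)+Y(z)H(-z).\tag{4}$$
The reversed filter $\tilde H(z)=z^SH(1/z)$ is also a Daubechies filter, and (1) says that
$$\tilde H(z)H(z)-\tilde H(-z)H(-z)=2z^S.$$
For $s\ge S$, divide with remainder to get $z^{s-S}\tilde H(z)=T(z)H(-z)+2X(z)$, and put $2Y(z)=T(z)H(z)-z^{s-S}\tilde H(-z)$. Then (4) holds, and it forces $\deg Y<S$.

The quotient $T$ is the polynomial part of the Laurent series of $z^{s-S}\tilde H(z)/H(-z)$ in $|z|>4$. By Lemma 1 this function is bounded by $C^v$ on $|z|=5$. Cauchy's estimate bounds the coefficients of $T$, and hence those of $X$ and $Y$. For $s<S$, apply this case to $\tilde H$ with exponent $2S-1-s$, replace $z$ by $1/z$, and multiply by $z^{2S-1}$.

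Now let $\bar c_{2k}=c_{\ell,k}$ and $\bar c_{2k+1}=0$. Filtering $\bar c$ by $H(z)$ gives $c_{\ell+1,i}/\sqrt2$, and filtering it by $H(-z)$ gives $(-1)^ic_{\ell+1,i}/\sqrt2$. Put $b=\lfloor2^{\ell+1}x\rfloor$. By (4), each $\bar c_{b-s}$ with $0\le s<2S$ is a combination of the $c_{\ell+1,i}$, $b-S<i\le b$, with coefficients at most $C^v$. Thus $\nu_\ell(x)\le C^v\nu_{\ell+1}(x)$.

Finally, the window defining $\nu_1(x)$ contains $k=0$ or $k=S$, and $|h_0|,|h_S|\ge C^{-v}$ by Lemma 1. □

**Proof for Theorem 4:** Write $\Psi=\Psi_p$ and $N=\lfloor v/8\rfloor-1$. Take $v_0\ge24$ so large that $N\ge\max(p,v/16)$. Integrating $c_{\ell,k}=2^\ell\int\psi(x)\phi(2^\ell x-k)dx$ by parts $p$ times gives
$$|c_{\ell,k}|\le2^{\ell p}B^p\sqrt S\,\|\Psi\|_{2^{-\ell}[k,k+S]}.\tag{5}$$
Let $I\subset[0,S]$ have length $S2^{-\ell}$, $\ell\ge1$, and let $3I$ be the concentric interval of triple length. Then
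$$\|\Psi\|_I\ge e^{-C\ell v},\qquad\|\Psi^{(N)}\|_I\le C^v2^{\ell N}\|\Psi\|_{3I}.\tag{6}$$
For the first bound, use (5) and Lemma 4 at level $\ell+1$ at the center of $I$. The supports involved lie in $I$. For the second, differentiate the level $\ell$ expansion of $\psi$ a total of $N-p$ times, and use (5) and Lemma 2. The supports involved lie in $3I$.

As in Kovrijkine (2001), we next look for intervals on which the derivative is controlled by the function. Divide $I_0=[0,S]$ repeatedly into quarters, and let $I_0\supset I_1\supset\cdots$ be the intervals containing a uniform random point. Since $\|\Psi\|_{I_0}\le BS^p$, (6) gives $\|\Psi\|_{I_0}\le e^{C_1Dv}\|\Psi\|_{I_D}$. Therefore
$$\|\Psi\|_{I_{k-1}}\le e^{8C_1v}\|\Psi\|_{I_k}\tag{7}$$
for all but at most $D/8$ of the indices $1\le k\le D$. Call $I_k$ *stable* if (7) holds and $I_k$ is one of the two middle quarters of $I_{k-1}$. By Hoeffding's inequality, at least $D/4$ of $I_1,\dots,I_D$ are stable, except with probability at most $e^{-D/32}$.

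For each stable $I$ of generation at most $D$, choose a descendant $I^*$, $g$ generations below it, that contains a maximum point of $|\Psi|$ on $I$. Since $3I$ lies in the parent of $I$, (6) and (7) give
$$\|\Psi^{(N)}\|_{I^*}\frac{|I^*|^N}{N!}\le C^v\frac{(4^{-g}S)^N}{N!}\|\Psi\|_{I^*}\le\frac12\|\Psi\|_{I^*}$$
when $g$ is a sufficiently large constant. Apply Lemma 3 with $\eta=e^{-D}$ to those $I^*$ that are maximal under inclusion. By (6), the part of $\{|\Psi|\le e^{-CDv}\}$ in their union is covered by intervals of length at least $e^{-CD}$ and total length at most $2e^{-D}S$.

The rest of $[0,S]$ is a union of intervals of generation $D+g$, which we add to the cover. To bound its measure, follow the random chain. At the first stable $I$, test whether the next $g$ steps lead to $I^*$. If they do not, wait for a stable interval and test again. Each test succeeds with conditional probability $4^{-g}$ and uses up at most $g$ stable intervals. The remaining measure is therefore at most
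$$S\{e^{-D/32}+(1-4^{-g})^{D/(4g)}\}.\qquad\Box$$

**3.3. Sizes of the coefficients and proof for Theorem 1.** From now on Assumptions 1 and 2 hold, and $\sigma=1$ by rescaling. Constants may depend on $f$, $A$ and $\varepsilon$, but not on $n,v,j,\delta$ or $\tau$.

Put $s_i=\int f(\tau+(i+x)/n)\phi(x)dx$ and $\theta=Ws$. The wavelet coordinates of $\theta$ are
$$\theta_{\ell,k}=\sqrt{n2^{-\ell}}\int f(\tau+2^{-\ell}(k+x))\psi(x)dx,\qquad0\le\ell<m,\quad0\le k<2^\ell.$$
If $\tau+[i,i+S]/n$ contains no singular point, then $|s_i-f(\tau+i/n)|\le CS^{3/2}/n$. There are $O(v)$ other indices, and over these $\sum s_i^2\le Cv$ by Bessel's inequality. Hence
$$\|u-\theta\|^2\le Cv.\tag{8}$$

Call $\theta_{\ell,k}$ *singular* if the open arc $\tau+2^{-\ell}(k,k+S)$ contains a singular point, and *regular* otherwise. Each level has at most $JS$ singular coefficients. Taylor's formula and $\|\psi\|_1\le\sqrt S$ give
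$$\sum_{k\text{ regular}}\theta_{\ell,k}^2\le nS\Big\{\frac{M_p(S2^{-\ell})^p}{p!}\Big\}^2,\qquad1\le p\le v.\tag{9}$$
Using $p=1$ at the levels with $2^\ell\ge n^{1/3}$, we get for large $n$ and all $v\le L^A$
$$\mathcal I_n(v)\le n^{0.4}.\tag{10}$$

Suppose that $v>q_i$ and that $S2^{-\ell}$ is smaller than every gap between singular points. Integrating by parts $q_i+1$ times shows that the singular coefficients belonging to $x_i$ are
$$\pm\sqrt n\,2^{-\ell(q_i+1/2)}\big\{\beta_i\Psi_{q_i+1}(x)+O(2^{-\ell}S^{q_i+2})\big\},\qquad x\in(0,S)\cap\big(2^\ell(x_i-\tau)+\mathbb Z\big).\tag{11}$$

In the next three lemmas, $a\in\{2,3\}$ and $0<\varepsilon<1$.

**Lemma 5.** *Let $v=\lceil(1+\varepsilon)v_n(a)\rceil$, and let $j$ be the least integer with $2^j\ge L^{a-\varepsilon/3}$. After at most $(1+\varepsilon+o(1))K_n(a)$ singular coefficients are removed, the $\theta_{\ell,k}$ with $\ell\ge j$ have sum of squares $o(1)$.*

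Proof: By (9) with $p=v$, the regular coefficients contribute at most
$$2nSM_v^2(2e2^{-j})^{2v}=\exp\{L-2v(a-\gamma-\varepsilon/3+o(1))\log L\}=o(1).$$
For each $x_i$ remove its coefficients at the levels $\ell\le m/(2q_i+1)+\sqrt m$. By (11), the others contribute $O(L^C2^{-\sqrt m})$. □

**Lemma 6.** *There is $\varepsilon'>0$ such that, for large $n$, all $\tau$ and all $v\le(1-\varepsilon)v_n(a)$, at least $L^{a+\varepsilon'}$ coefficients satisfy $|\theta_{\ell,k}|\ge n^{\varepsilon'}$.*

Proof: Fix a small $\eta>0$ and put $h=L^{-4\eta}$. Choose $b=2^{-\ell}$ with $L^{a+6\eta}\le1/b<2L^{a+6\eta}$. Then $\theta_{\ell,k}=\sqrt{nb}\,F(\tau+kb)$, where $F(x)=\int f(x+by)\psi(y)dy$.

Let $\mu=\max_\Gamma|f^{(v)}|$ be attained at $x_0$. Let $T$ be the Taylor polynomial of $f$ at $x_0$ of degree $2v-1$, and put $G(x)=\int T(x+by)\psi(y)dy$. This is a polynomial of degree less than $v$. Assumption 2 gives
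$$\mu\ge(v^{\gamma-\eta}/C)^v,\qquad M_{2v}\le(Cv^{2\gamma+2\eta})^v.$$
On $[x_0,x_0+2h]$ we have $|(f-T)^{(v)}|\le M_{2v}(2h)^v/v!$. Since $Sb\le h$, $\gamma\le1$ and $v\le L$, it follows that
$$|F-G|\le(Cb)^v\frac{M_{2v}h^v}{v!}\le(CL^{-\eta})^v\mu b^v\qquad\text{on }[x_0,x_0+h].\tag{12}$$

With $\partial$ denoting differentiation, $G=b^v\Lambda(b\partial)T^{(v)}$. Write $1/\Lambda(\zeta)=\sum_s\lambda_s\zeta^s$. By Lemma 1, $|\lambda_s|\le C^vc^{-s}$. Let $\|G\|$ be the maximum of $|G|$ on the complex disc $|z-x_0|\le h$. Cauchy's estimate gives
$$\mu b^v=\Big|\sum_{s<v}\lambda_sb^sG^{(s)}(x_0)\Big|\le C^v\sum_{s<v}\Big(\frac{bv}{ch}\Big)^s\|G\|\le2C^v\|G\|.\tag{13}$$

Suppose $|F|\le\lambda$ at half or more of the points $\tau+kb$ in $[x_0,x_0+h]$. Since $h/b\ge L^2$, we can pick $v$ of them with gaps at least $h/(4v)$. Then (3) and (12) give $\|G\|\le C^v\{\lambda+(CL^{-\eta})^v\mu b^v\}$, and (13) forces $\lambda\ge C^{-v}\mu b^v$ for large $n$. Consequently at least $h/(3b)\ge L^{a+\eta}$ coefficients have modulus above
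$$\sqrt{nb}\,\exp\{-v\log(Cv^{\eta-\gamma}/b)\}.$$
The function $v\log(Cv^{\eta-\gamma}/b)$ increases on $[1,L]$. At $v=(1-\varepsilon)v_n(a)$ it equals
$$(1-\varepsilon+o(1))\frac{a-\gamma+7\eta}{a-\gamma}\cdot\frac L2,$$
which is below $(1-\varepsilon/2)L/2$ when $\eta$ is small. These coefficients therefore exceed $n^{\varepsilon/5}$. □

**Lemma 7.** *There are $\varepsilon',c,v_0>0$ and an event, determined by $\tau$ and of probability $1-O(e^{-cm})$, on which the following holds for all $v_0\le v\le L^A$. At least $(1-\varepsilon)\kappa m\min(S,cL)$ singular coefficients at levels $\ell\ge\varepsilon'm$ satisfy $|\theta_{\ell,k}|\ge n^{\varepsilon'}$.*

Proof: Fix $x_i$ and a small $\eta>0$, and write $p=q_i+1$ and $\Psi=\Psi_p$. We claim that there is an interval $I\subset[0,S]$, with integer endpoints and $|I|\ge\min(S,cL)$, with the following property. The set $\{x\in I:|\Psi(x)|<n^{-\eta/4}\}$ is covered by intervals whose lengths are bounded below by a constant and sum to at most $2\eta|I|$.

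If $v\le c_1L$ with $c_1$ small, take $I=[0,S]$ and use Theorem 4 with a large fixed $D$.

If $v>c_1L$, put $N=\lfloor c_2L\rfloor$ with $c_2\le c_1/16$. From $1=|\int\Psi\psi^{(p)}|$ and Lemma 2 we get $\|\Psi\|_\infty\ge B^{-p}S^{-1/2}$. Let $I$ have length $\lfloor N/(2eB)\rfloor$ and contain a maximum point of $|\Psi|$. For large $n$,
$$\|\Psi^{(N)}\|_I|I|^N/N!\le B2^{-N}\le\|\Psi\|_I/2.$$
Lemma 3 gives the claim when $c_2$ is small enough.

Enlarge the cover to a union $E$ of dyadic intervals of a fixed length $2^{-g}$, with $|E|\le6\eta|I|$. Let $Z_\ell$ be the fraction of the points of $I\cap(2^\ell(x_i-\tau)+\mathbb Z)$ that lie in $E$. Its mean is at most $6\eta$. It depends only on the binary digits $\ell+1,\dots,\ell+g$ of $x_i-\tau$ modulo one, and these digits are independent. By the bounded differences inequality, $\sum_{\ell<m}Z_\ell\le7\eta m$ except with probability $e^{-cm}$. Take a union bound over $i$ and $v$.

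For $\eta m\le\ell\le(1-\eta)m/(2q_i+1)$, formula (11) shows that each of these points outside $E$ gives a coefficient of modulus at least $n^{\eta/5}$. There are at least $(1-C\eta)m|I|/(2q_i+1)$ of them. Sum over $i$. □

By (8), Lemmas 6 and 7 also hold with $u$ in place of $\theta$, after decreasing $\varepsilon'$.

**Proof for Theorem 1:** The square root of $\mathcal I_n$ is a 1-Lipschitz function of $u$. Thus (8) and Lemma 5 give $\min\mathcal I_n\le(1+\varepsilon+o(1))K_n(2)$. Lemma 6 then excludes $v^\circ\le(1-\varepsilon)v_n(2)$. By Lemma 7 and the Borel–Cantelli lemma, almost surely for large $n$,
$$\mathcal I_n(v^\circ)\ge(1-\varepsilon)\kappa m\min(2v^\circ-1,cL).$$
Since $K_n(2)=o(mL)$ and $\varepsilon$ is arbitrary, both assertions follow. □

**3.4. Proofs for Theorem 2 and Theorem 3.** For scalar $u$ and standard normal $Z$, define
$$\rho_\delta(u)=u-\Delta(u,\delta),\qquad c_\delta(u)=\rho_\delta(u)^2+1(|u|>\delta),\qquad r_1(u,\delta)=E\{Z-\rho_\delta(u+Z)\}^2.$$
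For both rules, $\rho_\delta$ is 1-Lipschitz and bounded by $\delta$. The conditional risk is
$$r(v,j,\delta)=E(nR_n\mid\tau)=2^j+\sum_{i>2^j}r_1(u_i,\delta).$$
Its square root is a 1-Lipschitz function of the vector $u$.

**Lemma 8.** *For both rules, uniformly in the scalar $u$:*

*(i) $r_1\ge P(Z>\delta+1)$;*

*(ii) $\sqrt{r_1}=(1+o(1))\sqrt{c_\delta(u)}+O(e^{-\delta^2/4})$ as $\delta\to\infty$;*

*(iii) $P(|u+Z|>\delta)\le CLr_1+n^{-2}$ for large $n$ and all $\delta$;*

*(iv) $P(\delta<|u+Z|\le(1+L^{-5})\delta)\le CL^{-2}r_1+n^{-2}$ for large $n$ and all $\delta$.*

Proof: Take $u\ge0$. Part (i) follows from $|\rho_\delta|\le\delta$.

For (ii), write the error as $\zeta-\rho_\delta(u)$, where $\zeta=\Delta(u+Z,\delta)-\Delta(u,\delta)$ and $|\zeta|\le2|Z|$. This settles the case $\rho_\delta(u)\ge\sqrt\delta$. If $u<\sqrt\delta$, then $|\zeta|\le2(|u+Z|-\delta)_+$, so $\|\zeta\|_2\le Ce^{-(\delta-u)^2/4}$. This is $O(e^{-\delta^2/4})$ for $u\le1/\delta$ and $o(u)$ otherwise. The remaining case is BLUPWAVE with $u>\delta^{3/2}$. There $|\rho'_\delta|\le4/\delta$ on $[u/2,\infty)$, so $\|\zeta-Z\|_2\to0$.

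For (iii), parts (i) and (ii) give $r_1\ge c$ if $\delta$ is bounded or $u\ge1$. Let $\delta$ be large and $u<1$. If $\delta>3\sqrt L$, the probability is below $n^{-2}$. Otherwise it suffices to bound it by $C\delta^2r_1$. For $u\ge1/\delta$ use $r_1\ge u^2/2$. For $u<1/\delta$ use
$$r_1\ge\delta^{-2}P(Z>\delta+1/\delta)\ge c\delta^{-2}P(Z>\delta-1/\delta).$$

For (iv) with $\delta\le L$, recall that the normal hazard rate at $x$ is at most $1+x_+$. The probability is thus at most $CL^{-3}P(|u+Z|>\delta)$, and (iii) applies. For $\delta>L$, either $\delta/2\le u\le2\delta$ and $r_1\ge L^2/5$ by (ii), or the probability is below $n^{-2}$. □

We record the resulting bounds on $r$. We always have $r\ge2^j$ and $r\ge nP(Z>\delta+1)$. So $r\le L^4$ implies $j=O(\log L)$ and $\delta^2\ge(2-o(1))L$. For such $j$ and $\delta$, a coefficient of modulus at least $n^{\varepsilon'}$ contributes at least $1-o(1)$ to $r$. If it is soft thresholded, it contributes at least $(2-o(1))L$. Lemmas 6 and 7 then give
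$$r\ge L^{a+\varepsilon'}/2\qquad\text{if }v\le(1-\varepsilon)v_n(a),\tag{14}$$
$$r\ge(1-\varepsilon-o(1))\,\chi\,\kappa m\min(S,cL)\qquad\text{if }v\ge v_0.\tag{15}$$
Here $\chi=2L$ for soft thresholding, $\chi=1$ for BLUPWAVE, and (15) holds on the event of Lemma 7.

Call $(v,j,\delta)$ a *grid triple* if $\delta=(1+L^{-5})^k\le n$ for an integer $k\ge0$. Let $r_0$ be the minimum of $r$ over grid triples, and let $\delta_0$ be the first grid threshold above $\sqrt{2L}$. Note that $c_{\delta_0}(u)\le\min(2u^2,\delta_0^2+1)$. Lemma 5 with $a=3$, Lemma 8(ii), (8) and Minkowski's inequality give, for both rules,
$$r_0\le(1+o(1))\,2LK_n(3).\tag{16}$$

The next lemma compares GCV with Stein's unbiased risk estimate, following Li (1985) and Jansen (2015). See Bellec and Zhang (2021) for related moment bounds.

**Lemma 9.** *For both rules, $n\hat R_n$ and $n\inf R_n$ equal $(1+o_P(1))r_0$. With probability tending to one, some grid triple $(\hat v,\hat j,\delta)$ has $r\le(1+o(1))r_0$.*

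Proof: Condition on $\tau$ in the event of Lemma 7 with $\varepsilon=1/2$. By (14) and (15), every triple has $r\ge L^{3/2}$. Now let $z=w-u$, whose norm does not depend on the basis, and put
$$U=\|\hat u-w\|^2+2d-\|z\|^2=nR_n-2\{\langle z,\hat u-u\rangle-d\}.$$

*Step 1: grid triples.* Let $X$ count the coordinates with $i\le2^j$ or $|w_i|>\delta$. Let $Y$ count those with $i>2^j$ and $\delta<|w_i|\le(1+L^{-5})\delta$. Both are sums of independent indicators. For each fixed $p\ge2$, Lemma 8 and Gaussian concentration give
$$\|X\|_p\le C_pLr,\qquad\|Y\|_p\le C_pr/L,\qquad\|\sqrt{nR_n}-\sqrt r\|_p\le C_p.$$
Meyer's inequality (Nualart, 2006, Proposition 1.5.4) states that for Lipschitz $g:\mathbb R^n\to\mathbb R^n$,
$$\|\langle z,g(z)\rangle-\operatorname{div}g(z)\|_p\le C_p\big(\|\,|g(z)|\,\|_p+\|\,|\nabla g(z)|_{HS}\|_p\big),$$
with $C_p$ independent of $n$. For $g=\hat u-u$ we have $|\nabla g|_{HS}^2\le4X$. Hence
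$$\|U-nR_n\|_p\le C_p\sqrt{Lr}\le C_pL^{-1/4}r.$$

There are $O(L^{A+7})$ grid triples. Take $p=8(A+8)$. By Markov's inequality, with probability tending to one, each of the four variables is at most $L^{1/8}$ times its bound, for every grid triple. We may also assume that $\max_i|z_i|\le L$ in every basis and that $|\|z\|^2-n|\le L\sqrt n$.

*Step 2: intermediate thresholds.* Let $\delta\le\delta'\le(1+L^{-5})\delta$. The residual of a coordinate with $|w_i|\le\delta$ is unchanged. The other residuals are multiplied by factors in $[1,1+3L^{-5}]$. Thus $\hat u$ moves by at most $3L^{-5}(\sqrt{nR_n(\delta)}+L\sqrt X)=o(\sqrt r)$. The residual sum of squares does not decrease, and $d$ decreases by at most $2Y$. Therefore, uniformly, with $r=r(v,j,\delta)$,
$$nR_n(\delta')\sim r,\qquad U(\delta)\sim r,\qquad U(\delta')\ge(1-o(1))r,\qquad d(\delta')\le L^2r.\tag{17}$$

With probability tending to one, all thresholds above $n$ give the same fit as $\delta=n$. Also, all thresholds below one give $nR_n\ge\#\{i:|z_i|\ge2\}\ge cn$. This proves the assertion on $\inf R_n$.

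*Step 3: the selected fit has few degrees of freedom.* The triple attaining $r_0$ has $d=O(L^5)$ by (16) and (17), so it is admissible. If $G$ denotes $n$ times its score, then
$$G=\|z\|^2+(1+o(1))r_0=n+O(L\sqrt n).\tag{18}$$

By (10), all but $n^{0.6}$ coordinates have $|u_i|\le n^{-0.1}$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality. With probability tending to one, for all $(v,j)$, the empirical law of the $w_i$, $i>2^j$, is within $Cn^{-0.1}$ of $N(0,1)$ in Kolmogorov distance.

Put $\pi_j=1-2^j/n$, $\mu_1=E\rho'_\delta(Z)$ and $\mu_2=E\rho_\delta(Z)^2$. The total variations of $\rho'_\delta$ and $\rho_\delta^2$ are at most $6$ and $4\delta^2$. Using monotonicity in $\delta$ when $\delta>L$, we get for all $\delta$
$$1-d/n=\pi_j\mu_1+O(n^{-0.1}),\qquad n^{-1}\|\hat u-w\|^2\ge\pi_j\mu_2-CL^2n^{-0.1}.$$
If $d\le n/2$, then $1/3\le\mu_1\le P(|Z|\le\delta)$. Since $\mu_1=E\{Z\rho_\delta(Z)\}$,
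$$\mu_2-\mu_1^2=E\{\rho_\delta(Z)-\mu_1Z\}^2\ge(1-\mu_1)^2E(Z^2;|Z|\le\delta)\ge c(1-\mu_1)^2.$$
Together with $1/\pi_j\ge1+(1-\pi_j)$, this yields
$$GCV_n\ge1+c(d/n)^2-CL^2n^{-0.1}.$$
Comparison with (18) shows that the selected fit has $d/n\le n^{-0.04}$. In particular $\hat\delta\ge1$.

*Step 4: conclusion.* The selected fit satisfies $\|\hat u-w\|^2\le G(1-d/n)^2$. Hence
$$U\le G-\|z\|^2+2d(1-G/n)+Gd^2/n^2\le(1+o(1))r_0+Cn^{-0.04}d.$$
By (17), the grid triple just below $\min(\hat\delta,n)$ has $r\le(1+o(1))r_0$, and $n\hat R_n\sim r$. □

**Proof for Theorem 2:** The first assertion is contained in Lemma 9. For soft thresholding, Lemma 9 and (16) give a triple with $v=\hat v$ and $r\le(1+o(1))2LK_n(3)$. By (14) with $a=3$, $\hat v>(1-\varepsilon)v_n(3)$. By (15),
$$r\ge(1-\varepsilon-o(1))\,2L\kappa m\min(2\hat v-1,cL).$$
These statements hold with probability tending to one for every $\varepsilon$, and they give both limits. □

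**Proof for Theorem 3:** (i) Lemma 9, (16) and (14) with $a=3$ give the bound on $\hat v$. The bound on $\hat R_n$ follows from (14) with $a=2$ and (15).

(ii) Under Assumption 3 all $q_i$ are zero, so $\kappa=J$. For BLUPWAVE, $\rho_\delta(u)^2=\min(u^2,\delta^4/u^2)$. Given $x\ne0$, choose $s\in[1,2)$ such that $x^2/(s\delta^2)$ is an integer power of two. Summing two geometric series gives
$$\sum_{k\in\mathbb Z}\rho_\delta(2^{k/2}x)^2=\delta^2(s+2/s)\in[2\sqrt2\,\delta^2,\,3\delta^2].\tag{19}$$

Take $v,j$ as in Lemma 5 with $a=2$, and $\delta=\delta_0$. Bound (9) applies to all coefficients of the smooth summand of $f$. Their sum of squares at levels $\ell\ge j$ is therefore $o(1)$. At these levels the nonzero coefficients of the step function are given by (11) without the error term.

Averaging over $\tau$ turns a sum over the points $x$ in (11) into an integral over $(0,S)$. By (19), the expected sum of $c_{\delta_0}$ over these coefficients is at most
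$$JSm+3JS\delta_0^2=(c_++o(1))JSm.$$
Now use Lemma 8(ii), (8) and the Lipschitz property of $\sqrt r$. They give
$$Er(v,j,\delta_0)\le(1+\varepsilon+o(1))\,c_+K_n(2).\tag{20}$$
Thus $r_0=O_P(K_n(2))$, and (ii) follows from Lemma 9, (14) and (15).

(iii) By (20), $n\min ER_n\le(c_++o(1))K_n(2)$. Write $(v,j,\delta)$ for the minimizer. As before, $j=O(\log L)$ and $\delta^2\ge(2-o(1))L$. Then (14) and (15) give $v\ge(1-o(1))v_n(2)$ and $v=O(v_n(2))=o(L)$.

Put $\delta_1^2=(2-\varepsilon)L$. Checking the ranges $|u|\le\delta_1$, $\delta_1<|u|\le\delta$ and $|u|>\delta$ shows that $c_\delta(u)\ge(1-\delta_1^{-2})c_{\delta_1}(u)$. We bound from below the expected sum of $c_{\delta_1}(\theta_{\ell,k})$ over the $O(L^2)$ singular coefficients at levels $\ell\ge\sqrt m$. By Lemma 7, the indicator terms contribute at least $(1-\varepsilon-o(1))JSm$.

For the terms $\rho_{\delta_1}^2$, use only the levels $\ell\ge m/2$, where the error term in (11) changes each coefficient by $O(n^{-1/5})$. They contribute
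$$\sum_{i=1}^J\int_0^S\sum_{1\le k\le m/2}\rho_{\delta_1}\big(2^{k/2}\beta_i\Psi_1(x)\big)^2dx+o(1).$$
Since $v=o(L)$, Theorem 4 shows that $|\Psi_1(x)|\ge n^{-1/8}$ outside a set of measure $o(S)$. For such $x$, the terms of (19) with $k>m/2$ sum to $o(1)$. Those with $k\le0$ sum to at most $2\beta_i^2\Psi_1(x)^2\le CS=o(L)$. The last display is therefore at least $(2\sqrt2-o(1))JS\delta_1^2$.

Apply Lemma 8(ii) and (8), and let $\varepsilon\to0$. This gives
$$n\min ER_n\ge(c_--o(1))\,J(2v^*-1)m.$$
Combined with the upper bound and with $v^*\ge(1-o(1))v_n(2)$, it proves (iii). □

## 4. Concluding discussion

For the signals considered here, the number of vanishing moments selected by GCV grows without bound. Any fixed search range is eventually too short. The optimal number also depends on the shrinkage rule. Soft thresholding pays about $2\sigma^2\log n$ for each large coefficient, whereas BLUPWAVE pays about $\sigma^2$ except near the threshold, so BLUPWAVE can afford a longer wavelet.

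For HeaviSine, in units of $\log n/\log\log n$, the ideal risk is minimized at $1/4$ and GCV with soft thresholding selects $1/6$. The expected error of BLUPWAVE is minimized between $0.25$ and $0.263$. These values do not depend on the noise level or on the phase of the filters. They are limits involving $\log\log n$, and should not be used as formulae at ordinary sample sizes.

The upper bounds of order $K_n(2)$ for BLUPWAVE are proved only under Assumption 3. For its GCV choice we obtain the order of $\hat v$, but not a limiting constant. The random origin of the grid is used in the lower bounds, and no claim is made for a prescribed position of the singular points on the grid. Finally, Lu, Huang and Lin (2003) refit level dependent thresholds after selecting $(j,v)$. That step leaves $\hat v$ unchanged, but our error formulae concern the level independent fit.
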